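\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,latexsym,theorem}
\usepackage[margin=1in]{geometry}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\operatorname{\mathbb{E}}}
\newcommand{\PP}{\operatorname{\mathbb{P}}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\diag}{\operatorname{diag}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bA}{{\boldsymbol{A}}}
\newcommand{\bI}{{\boldsymbol{I}}}
\newcommand{\bS}{{\boldsymbol{S}}}
\newcommand{\bh}{{\boldsymbol{h}}}
\newcommand{\bv}{{\boldsymbol{v}}}
\newcommand{\bw}{{\boldsymbol{w}}}
\newcommand{\bG}{{\boldsymbol{\Gamma}}}
\newcommand{\bSigma}{{\boldsymbol{\Sigma}}}
\newcommand{\bzeta}{{\boldsymbol{\zeta}}}
\newcommand{\bzero}{{\boldsymbol{0}}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\cE}{{\mathcal E}}
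\newcommand{\cF}{{\mathcal F}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\vare}{\varepsilon}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\stoch}{\stackrel{\PP}{\longrightarrow}}
\newcommand{\distr}{\stackrel{\mathcal L}{\longrightarrow}}
\newcommand{\proofend}{\hfill\mbox{$\Box$}\medskip}

\numberwithin{equation}{section}
\theoremstyle{change} \theorembodyfont{\em}
\newtheorem{Lem}{Lemma.}[section]
\newtheorem{Thm}[Lem]{Theorem.}
\newtheorem{Pro}[Lem]{Proposition.}
\newtheorem{Def}[Lem]{Definition.}
\theorembodyfont{\rm}
\newtheorem{Rem}[Lem]{Remark.}

\begin{document}

\begin{center}
{\bfseries\Large Efficiency bounds for the subcritical Heston model\\[2mm]
based on sparse discrete time observations}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\renewcommand{\thefootnote}{}
\footnotetext{\textit{2020 Mathematics Subject Classifications\/}: 62M05, 62F12, 62C20, 91G70.}
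\footnotetext{\textit{Key words and phrases\/}: Heston model, sparse sampling, local asymptotic minimax bound.}}

\begin{abstract}
Both coordinates of a subcritical Heston process are observed at $n$ equidistant times, with step $\Delta_n\to\infty$. The conditional least squares estimator of the drift is consistent at every parameter value if and only if $\Delta_n=o(\log n)$. We prove that some estimator has this property if and only if $\Delta_n=o(\sqrt n)$ when the volatility parameters are unknown, and if and only if $\Delta_n=o(n)$ when they are known. Below these two thresholds we find the exact local asymptotic minimax bounds (in the second case, off one hyperplane) and construct estimators attaining them.
\end{abstract}

\section{Introduction}

In the Heston model the variance of an asset reverts to a long-run level, and it may do so in much less time than passes between two observations. We ask how much can then be learned about the drift.

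The model, due to Heston \cite{Hes}, is
\begin{equation}\label{SDE}
\begin{cases}
\dd Y_t=(a-bY_t)\,\dd t+\sigma_1\sqrt{Y_t}\,\dd W_t,\\
\dd X_t=(\alpha-\beta Y_t)\,\dd t+\sigma_2\sqrt{Y_t}\bigl(\varrho\,\dd W_t+\sqrt{1-\varrho^2}\,\dd B_t\bigr),
\end{cases}\qquad t\geq0,
\end{equation}
with independent standard Wiener processes $W$ and $B$. We assume that $a,b,\sigma_1,\sigma_2>0$, $\alpha,\beta\in\RR$ and $|\varrho|<1$, and that the initial value $(y_0,x_0)\in(0,\infty)\times\RR$ is fixed. The index $\nu:=2a/\sigma_1^2$ is arbitrary, so the Feller condition may fail. The data are $(Y_{i\Delta},X_{i\Delta})$, $i=0,\dots,n$.

For $\Delta=1$, Barczy, Pap and T.~Szab\'o \cite{BPS} proved strong consistency and asymptotic normality of a conditional least squares estimator (CLSE) of $(a,b,\alpha,\beta)$. They regard the volatility parameters $\sigma_1,\sigma_2,\varrho$ as known, and point out that the CLSE does not use them. We determine how far the CLSE can be improved, with and without these parameters, when $\Delta=\Delta_n\to\infty$. Changing the step from $1$ to $\Delta$ amounts to multiplying the drift parameters by $\Delta$ and $\sigma_1,\sigma_2$ by $\sqrt\Delta$, so this is the experiment of \cite{BPS} with fast mean reversion.

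The possible gain is exponential in $\Delta$. As long as $\sqrt n\,\ee^{-b\Delta}\to\infty$, the CLSE of $b$ has asymptotic standard deviation $\ee^{b\Delta}/(\Delta\sqrt n)$. If the volatility parameters are unknown and $\Delta=o(\sqrt n)$, we show that the optimal value is
\begin{equation}\label{intro}
\frac{\nu b^2}{\sqrt{\nu+3/2}}\cdot\frac{\Delta}{\sqrt n}.
\end{equation}
It does not depend on $\alpha,\beta,\sigma_2$ or $\varrho$, although it cannot be reached without observing $X$. If the volatility parameters are known and $\beta\neq b\varrho\sigma_2/\sigma_1$, the rate $\sqrt n$ persists throughout the range $\Delta=o(n)$. Consistency is then lost abruptly, because $\beta$ can no longer be told from its mirror image $2b\varrho\sigma_2/\sigma_1-\beta$, and we compute the optimal error probability. The conditions for weak consistency at every parameter value are as follows.
\begin{center}
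\begin{tabular}{l|l}
estimator of $(a,b,\alpha,\beta)$ & necessary and sufficient condition\\ \hline
the CLSE & $\Delta_n=o(\log n)$\\
best possible, $\sigma_1,\sigma_2,\varrho$ unknown & $\Delta_n=o(\sqrt n)$\\
best possible, $\sigma_1,\sigma_2,\varrho$ known & $\Delta_n=o(n)$
\end{tabular}
\end{center}

A count of parameters would suggest $o(n)$ in the second line as well. The stationary law of $Y$ and the mean and variance of the increments of $X$ determine four of the seven parameters. Three more quantities have order $\Delta^{-1/2}$: the skewness of an increment, and its correlations with the values of $Y$ at the two endpoints. However, their leading terms satisfy a linear relation at every parameter value. One direction of the parameter space is therefore visible only at order $\Delta^{-1}$, and this produces \eqref{intro}.

The efficiency results for \eqref{SDE} that we know of concern other sampling schemes. Benke and Pap \cite{BenPap} studied the local asymptotics of the likelihood under continuous observation. For the Cox--Ingersoll--Ross process $Y$, Overbeck and Ryd\'en \cite{OveRyd} compared least squares and likelihood estimators at a fixed step. Local asymptotic normality (LAN) for its drift with $\Delta_n\to0$ is due to Ben Alaya, Kebaier and Tran \cite{BKT}, and Ning \cite{Nin} extended it to all $\nu>1$.

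The closest work in spirit is that of Duval and Hoffmann \cite{DuvHof} and Duval \cite{Duv} on compound Poisson processes with $\Delta_n\to\infty$. In particular, \cite{Duv} shows how the information degenerates, and consistent estimation becomes impossible, as the increments approach normality. There the increments are independent, whereas here the dependence between $X$ and $Y$ contributes to the bound. The normal inverse Gaussian approximation of $X$ under fast reversion (see Mechkov \cite{Mec} and McCrickerd \cite{McC}) corresponds to the factor $\ee^G$ in \eqref{M} below. It accounts for the summand $3/2$ in \eqref{intro}, and the summand $\nu$ comes from the endpoints.

Section 2 introduces transformed parameters and recalls the results we need. In Section 3 we prove LAN for all seven parameters, however slowly or quickly $\Delta_n$ grows (Theorem \ref{LAN}). Section 4 treats estimation, first of the transformed parameters and then of the original ones. The main results are Theorems \ref{unknown}, \ref{known} and \ref{thresholds}.

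\section{Preliminaries}

Let $\Theta$ be the set of all $\vartheta=(a,b,\alpha,\beta,\sigma_1,\sigma_2,\varrho)$ allowed above, and put $\bv(\vartheta):=(a,b,\alpha,\beta)^\top$. Throughout, $\Delta=\Delta_n\to\infty$, and consistency means convergence in probability. All statements and proofs also apply along subsequences. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, $\pi_\nu(y):=y^{\nu-1}\ee^{-y}/\Gamma(\nu)$ for $y>0$, and $\digamma:=\Gamma'/\Gamma$. The Hermite polynomials are
\begin{equation}\label{Hermite}
H_k(z):=\int_\RR(z+\ii t)^k\varphi(t)\,\dd t .
\end{equation}
They are orthogonal with respect to $\varphi$, and $\int H_k^2\varphi=k!$.

Put $\kappa:=\beta-b\varrho\sigma_2/\sigma_1$, and define $\omega=(\nu,s,\mu,\tau,P,Q,R)$, with $\tau>0$, by
\begin{gather*}
\nu=\frac{2a}{\sigma_1^2},\qquad s=\frac{\sigma_1^2}{2b},\qquad \mu=\alpha-\frac{a\beta}b,\qquad
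\tau^2=\frac ab\Bigl(\sigma_2^2(1-\varrho^2)+\frac{\kappa^2\sigma_1^2}{b^2}\Bigr),\\
P=-\frac{\kappa s}{b\tau},\qquad Q=\frac{\varrho\sigma_2s}{\sigma_1\tau},\qquad R=\frac1{\nu b}.
\end{gather*}
Then $R-2P^2=(1-\varrho^2)\sigma_2^2s/(b\tau^2)$ and $2Q^2=\varrho^2\sigma_2^2s/(b\tau^2)$. Hence $\vartheta\mapsto\omega$ is a diffeomorphism of $\Theta$ onto the open convex set $\Xi:=\{\omega:\nu,s,\tau>0,\ R>2P^2\}$, with inverse
\begin{gather}
a=\frac sR,\qquad b=\frac1{\nu R},\qquad \alpha=\mu+\frac{\tau(Q-P)}R,\qquad \beta=\frac{\tau(Q-P)}{\nu sR},\label{inv1}\\
\sigma_1^2=\frac{2s}{\nu R},\qquad \sigma_2^2=\frac{\tau^2(R-2P^2+2Q^2)}{\nu sR},\qquad
\varrho=\frac{\sqrt2\,Q}{\sqrt{R-2P^2+2Q^2}}.\label{inv2}
\end{gather}
We identify $\vartheta$ with $\omega$ and denote the law of the data by $\PP^n_\omega$. The positive constants $c,C$ may change from line to line. They, and all deterministic $O$ and $o$ terms, are uniform for $\omega$ in a compact subset of $\Xi$ and $\Delta$ large.

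Set
\begin{gather*}
D_i:=X_{i\Delta}-X_{(i-1)\Delta},\qquad V_i:=\frac{Y_{i\Delta}}s,\qquad Z_i:=\frac{D_i-\mu\Delta}{\tau\sqrt\Delta},\\
p:=\frac P{\sqrt\Delta},\qquad q:=\frac Q{\sqrt\Delta},\qquad r:=\frac R\Delta,\qquad T:=b\Delta=\frac1{\nu r}.
\end{gather*}
Let $\cF_i$ be generated by the observations up to time $i\Delta$. The conditional law of $(V_i,Z_i)$ given $\cF_{i-1}$ depends on the past only through $V_{i-1}$. We write $\EE_x$ for expectation when $V_0=x$. For $x,y>0$ and $\bw=(w_0,w_1,w_2)\in\CC^3$ with $|w_0|<1$, let
\[
K(x,y,\bw):=(1-w_0)^{-\nu}\exp\Bigl\{-\frac{(x+y)w_1}{1-w_0}\Bigr\}
\sum_{k=0}^\infty\frac{\Gamma(\nu)}{k!\,\Gamma(\nu+k)}\Bigl(\frac{xyw_2}{(1-w_0)^2}\Bigr)^k .
\]
The next proposition rewrites a formula of Pitman and Yor \cite{PitYor} in these coordinates. See Broadie and Kaya \cite{BroKay} for its use in the Heston model.

\begin{Pro}\label{transform}
Given $V_0=x$, the pair $(V_1,Z_1)$ has a positive density $\pi_\nu(y)f(x,y,z)$, which depends on $\omega$ and $\Delta$ only through $(\nu,p,q,r)$. For $u\in\CC$ with $(1-2p\Re u)^2>2r(\Re u)^2$, put
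\[
\gamma:=\sqrt{(1-2pu)^2-2ru^2},\qquad \psi:=\frac{1-\gamma}2,\qquad G:=\frac{\psi-pu}r=\frac{u^2}{1-2pu+\gamma},
\]
and $\bw:=\ee^{-\gamma T}(1,\gamma,\gamma^2)$. Then
\begin{equation}\label{M}
M(x,y,u):=\int_\RR\ee^{uz}f(x,y,z)\,\dd z=\ee^{G+(x+y)\psi+q(y-x)u}\,\gamma^\nu K(x,y,\bw).
\end{equation}
\end{Pro}

\noindent{\bf Proof.}
The process $U_t:=Y_{t/b}/s$ has generator $x\partial_x^2+(\nu-x)\partial_x$. Let $J:=\int_0^TU_t\,\dd t$. Eliminating $\int\sqrt Y\,\dd W$ between the two equations of \eqref{SDE} gives
\begin{equation}\label{repr}
Z_1=q(V_1-V_0)+p(J-\nu T)+\sqrt{(r-2p^2)J}\,N,
\end{equation}
where $N$ is standard normal and independent of $U$. The formula of Pitman and Yor, with the Bessel function replaced by its series, states that for $\lambda\leq0$ and $\gamma=\sqrt{1-4\lambda}$,
\begin{equation}\label{PY}
\EE_x(\ee^{\lambda J};\,U_T\in\dd y)=\ee^{(\nu T+x+y)(1-\gamma)/2}\gamma^\nu K\bigl(x,y,\ee^{-\gamma T}(1,\gamma,\gamma^2)\bigr)\pi_\nu(y)\,\dd y .
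\end{equation}
The right side is analytic for $\Re\lambda<1/4$. The Laplace transform of a positive measure converges up to its first real singularity, so \eqref{PY} holds in this half-plane. Now integrate out $N$ in \eqref{repr} and take $\lambda=pu+(r-2p^2)u^2/2$.
\proofend

For complex $\nu$ with $\Re\nu>0$ we have $|\nu+j|\geq(\Re\nu\wedge1)(j+1)$. So the series in $K$ is bounded by $\exp\{C\sqrt{xy|w_2|}\}$ when $|w_0|\leq1/2$. It follows that $|K|\leq C\ee^{(x+y)/16}$ for $\bw$ in a fixed neighbourhood of $\bzero$ and $\nu$ in a complex neighbourhood of its compact range. By Cauchy's estimates, on smaller neighbourhoods the same bound holds for the derivatives of $K$ in $(\nu,\bw)$ up to order three. As $K=1$ at $\bw=\bzero$, we obtain, for small $\|\bw\|$,
\begin{equation}\label{Kbound}
|\partial_\nu^j(K(x,y,\bw)-1)|\leq C\|\bw\|\,\ee^{(x+y)/16},\qquad j=0,1,2 .
\end{equation}

By a loss function we mean a continuous even function $\ell:\RR^4\to[0,\infty)$ with convex sublevel sets. We recall the minimax theorem of H\'ajek and Le Cam.

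\begin{Thm}{\bf (van der Vaart and Wellner \cite[Theorem 3.11.5]{VW})}\label{HLC}
Let $\bI$ be a positive definite $k\times k$ matrix. Suppose that, under $\PP_{n,\bzero}$, we have $\bzeta_n\distr\cN_k(\bzero,\bI)$ and
\[
\log\frac{\dd\PP_{n,\bh}}{\dd\PP_{n,\bzero}}=\bh^\top\bzeta_n-\frac12\bh^\top\bI\bh+o_{\PP}(1),\qquad\bh\in\RR^k .
\]
Let $\bv_n(\bh)\in\RR^4$ satisfy $c_n(\bv_n(\bh)-\bv_n(\bzero))\to\bA\bh$ for all $\bh$. Then, for all estimators $\bv_n^\circ$ and all loss functions $\ell$,
\[
\sup_{H\subset\RR^k\ \mathrm{finite}}\ \liminf_{n\to\infty}\ \max_{\bh\in H}\ \EE_{n,\bh}\ell\bigl(c_n(\bv_n^\circ-\bv_n(\bh))\bigr)
\geq\int\ell\,\dd\cN_4(\bzero,\bA\bI^{-1}\bA^\top).
\]
\end{Thm}

\begin{Def}\label{eff}
Let $\vartheta\in\Theta_0\subset\Theta$. Estimators $\bv_n$ are called efficient at $\vartheta$ in the model $\Theta_0$, with rate $c_n$ and covariance $\bSigma$, if the following two conditions hold.

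{\rm(a)} $c_n(\bv_n-\bv(\vartheta_n))\distr\cN_4(\bzero,\bSigma)$ under $\PP^n_{\vartheta_n}$ whenever $\Theta_0\ni\vartheta_n\to\vartheta$.

{\rm(b)} For all estimators $\bv_n^\circ$, loss functions $\ell$ and neighbourhoods $O$ of $\vartheta$ in $\Theta_0$,
\[
\liminf_{n\to\infty}\ \sup_{\vartheta'\in O}\EE_{\vartheta'}\ell\bigl(c_n(\bv_n^\circ-\bv(\vartheta'))\bigr)\geq\int\ell\,\dd\cN_4(\bzero,\bSigma).
\]
\end{Def}

\section{Likelihood ratios based on sparse observations}

The limiting scores for $p$, $q$ and $r$ will be
\[
S_p:=H_3(z)+(x+y-2\nu)z,\qquad S_q:=(y-x)z,\qquad S_r:=\tfrac14H_4(z)+\tfrac12(x+y-2\nu)H_2(z).
\]
Regard $f$ as a function of $(x,y,z,\nu,p,q,r)$, and put $\cE:=x\partial_x+y\partial_y$. For the six operators $\partial=\partial_\nu,\cE,\partial_z,\partial_p,\partial_q,\partial_r$, let $S_\partial$ be $0,0,-z,S_p,S_q,S_r$, respectively.

\begin{Lem}\label{density}
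Let $\chi:=1+x+y+|\log y|+|z|$ and $k\geq0$. For each of the six operators,
\[
\int_0^\infty\!\!\int_\RR\chi^k\Bigl[\bigl(\sqrt f-\sqrt{\varphi(z)}\bigr)^2+\bigl(\partial\sqrt f-\tfrac12S_\partial\sqrt{\varphi(z)}\bigr)^2\Bigr]\pi_\nu(y)\,\dd z\,\dd y\leq o(1)\,\ee^{x/4}
\]
as $\Delta\to\infty$, uniformly in $x>0$ and in $\omega$ from a compact subset of $\Xi$.
\end{Lem}

\noindent{\bf Proof.}
Put $L:=\log\Delta$ and $\cG:=\{(x,y,z):x\leq L^2,\ y\leq L^2,\ |z|\leq L\}$.

\emph{Step 1: a bound on $M$.} Let $u=\xi+\ii t$ with $|\xi|\leq L$, and put $m(t):=t^2\wedge(|t|\sqrt\Delta)$. We have $\gamma(\xi)=1+O(L/\sqrt\Delta)$ and $G(\xi)=\xi^2/2+o(1)$. Moreover,
\[
(\Re\gamma(u))^2\geq\Re(\gamma(u)^2)=\gamma(\xi)^2+2(r-2p^2)t^2\geq\gamma(\xi)^2+ct^2/\Delta .
\]
Hence $\Re\gamma(u)\geq\gamma(\xi)+c\,m(t)/\Delta$, and therefore
\[
\Re G(u)\leq\xi^2/2+o(1)-c\,m(t),\qquad \Re\psi(u)\leq o(1),\qquad |\ee^{-\gamma T}|\leq\ee^{-c(\Delta+|t|)} .
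\]
The functions $\gamma,\log\gamma,\gamma^\nu,G,T$ and their first two derivatives in $(\nu,p,q,r)$ are bounded by a power of $\Delta+|t|$. So $\bw$ and its first two derivatives are $O(\ee^{-c\Delta})$. The operator $\cE$ acts on $K$ as $w_1\partial_{w_1}+2w_2\partial_{w_2}$. By the chain rule, \eqref{Kbound} and the bounds preceding it,
\begin{equation}\label{K2}
|\partial^j(K-1)|\leq C\ee^{-c\Delta}\ee^{(x+y)/16},\qquad j=0,1,2,\quad\partial\neq\partial_z .
\end{equation}
Let $\partial_z$ act on $M$ as multiplication by $-u$. Then \eqref{M} gives, for all six operators,
\begin{equation}\label{Mbound}
|\partial^jM|\leq C(\Delta+|t|)^C\exp\bigl\{(x+y)/8+\xi^2/2-c\,m(t)\bigr\},\qquad j=0,1,2 .
\end{equation}
This justifies Fourier inversion and differentiation under the integral sign:
\begin{equation}\label{inversion}
\partial^jf(x,y,z)=\frac1{2\pi}\int_\RR(\partial^jM)(x,y,\xi+\ii t)\,\ee^{-(\xi+\ii t)z}\,\dd t .
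\end{equation}

\emph{Step 2: outside $\cG$.} Taking $\xi=\operatorname{sgn}(z)(|z|\wedge L)$ in \eqref{inversion}, we get
\begin{equation}\label{crude}
|\partial^jf|\leq C\Delta^C\exp\bigl\{(x+y)/8-|z|(|z|\wedge L)/2\bigr\},\qquad j=0,1,2 .
\end{equation}
A local form of Glaeser's inequality \cite{Gla} spares us a lower bound for $f$. If $\vare\leq1$, and $0<g\leq A$ and $|g''|\leq A$ on $[-\vare,\vare]$, then
\[
g'(0)^2\leq4A\,g(0)/\vare^2 .
\]
Indeed, evaluate $0\leq g(0)+tg'(0)+At^2/2$ at $t=\pm\vare\sqrt{g(0)/A}$. Apply this to $f$ along the flow of $\partial$, with $\vare=c/\Delta$. For small $c$ the flow keeps $\omega$ in a slightly larger compact subset of $\Xi$, where \eqref{crude} is still valid. Thus
\[
f+\varphi+\frac{(\partial f)^2}f\leq C\Delta^C\exp\bigl\{(x+y)/6-|z|(|z|\wedge L)/2\bigr\}.
\]
Since $|S_\partial|\leq C\chi^4$, the points outside $\cG$ contribute at most $C\Delta^C\ee^{-cL^2}\ee^{x/4}=o(1)\ee^{x/4}$ to the integral in the lemma.

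\emph{Step 3: on $\cG$.} Now take $\xi=z$. Then \eqref{inversion} becomes
\[
\frac{\partial^jf(x,y,z)}{\varphi(z)}=\int_\RR(\partial^jM)(x,y,u)\,\ee^{-u^2/2}\varphi(t)\,\dd t,\qquad u=z+\ii t .
\]
For $|t|>L^2$ we have $m(t)\geq L^2|t|$, so by \eqref{Mbound} this range contributes $O(\ee^{-cL^4})$. For $|t|\leq L^2$, write $M\ee^{-u^2/2}=\ee^\Lambda K$, where
\[
\Lambda:=\frac{u^2}{1-2pu+\gamma}-\frac{u^2}2+(x+y)\psi+q(y-x)u+\nu\log\gamma .
\]
On the segment from $(0,0,0)$ to $(p,q,r)$ we have $\gamma=1+o(1)$. Hence $\Lambda$ is smooth there, and its first and second derivatives are $O(L^C)$. At $p=q=r=0$ we have $\gamma=1$, $\partial_p\gamma=-2u$ and $\partial_r\gamma=-u^2$. So at this point $\Lambda=\partial_\nu\Lambda=\cE\Lambda=0$, and
\[
\partial_p\Lambda=u^3+(x+y-2\nu)u,\qquad\partial_q\Lambda=(y-x)u,\qquad\partial_r\Lambda=\tfrac14u^4+\tfrac12(x+y-2\nu)u^2 .
\]
At $(p,q,r)$ these equalities hold with errors $O(L^C/\sqrt\Delta)$. By \eqref{K2} and \eqref{Hermite},
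\[
f/\varphi=1+O(L^C/\sqrt\Delta),\qquad(\partial f)/\varphi=S_\partial+O(L^C/\sqrt\Delta)\qquad\text{on }\cG .
\]
As $S_\partial=O(L^C)$ on $\cG$, the square bracket in the lemma is $o(1)\varphi(z)$ there. This completes the proof.
\proofend

Let $\EE_*$ denote expectation when $(x,y,z)$ has density $\pi_\nu(x)\pi_\nu(y)\varphi(z)$.

\begin{Lem}\label{averages}
Let $\omega_n\to\omega\in\Xi$. Work under $\PP^n_{\omega_n}$, with $V_i,Z_i$ defined by $\omega_n$. For a polynomial $F$ in $x,y,\log y,z$, put $F_i:=F(V_{i-1},V_i,Z_i)$, and let $m_n(F)$ be the mean of $F_1$ when $V_0$ has density $\pi_{\nu_n}$.

{\rm(i)} We have $m_n(F)\to\EE_*F$. Both $\frac1n\sum_{i=1}^nF_i$ and $\frac1n\sum_{i=1}^n\EE(F_i\,|\,\cF_{i-1})$ equal $m_n(F)+O_{\PP}(n^{-1/2})$. Moreover, $\EE F_i^4$ and $\EE\ee^{V_i/2}$ are bounded uniformly in $i$ and large $n$.

{\rm(ii)} If $\EE_*(F\,|\,x)=0$, then
\[
\frac1{\sqrt n}\sum_{i=1}^n(F_i-m_n(F))=\frac1{\sqrt n}\sum_{i=1}^n\bigl(F_i-\EE(F_i\,|\,\cF_{i-1})\bigr)+o_{\PP}(1)\distr\cN(0,\EE_*F^2).
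\]
\end{Lem}

\noindent{\bf Proof.}
By \eqref{PY} with $\lambda=0$ and \eqref{Kbound}, the $j$-step transition density of $V$ is
\begin{equation}\label{mixing}
\pi_{\nu_n}(y)\bigl(1+O(\ee^{-jT}\ee^{(x+y)/16})\bigr),\qquad j\geq1 .
\end{equation}
In particular, $\EE\ee^{V_i/2}\leq C$. Suppose that $|g(x)|\leq A\ee^{x/4}$, and put $\bar g:=g-\int g\pi_{\nu_n}$. Then \eqref{mixing} gives $|\EE\bar g(V_i)\bar g(V_{i+j})|\leq CA^2\ee^{-jT}$, so
\begin{equation}\label{variance}
\EE\Bigl(\sum_{i=1}^n\bar g(V_{i-1})\Bigr)^2\leq CA^2n .
\end{equation}
By Lemma \ref{density} and the Cauchy--Schwarz inequality,
\[
g_n(x):=\EE_xF_1=\EE_*(F\,|\,x)+o(1)\ee^{x/4},
\]
and the same holds for the powers of $F$. This gives $m_n(F)\to\EE_*F$ and the moment bound. The rest of (i) follows from \eqref{variance} with $g=g_n$ and the orthogonality of the martingale differences $F_i-g_n(V_{i-1})$.

In case (ii), \eqref{variance} applies to $g_n$ with $A=o(1)$, which proves the equality. By (i) applied to $F^2$, the average of the conditional variances tends to $\EE_*F^2$ in probability. The fourth moments are bounded, so the martingale central limit theorem applies.
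\proofend

Define the rate matrix and the limiting score by
\begin{gather*}
\bG_n:=\sqrt n\,\diag\bigl(1,\,1,\,\Delta^{1/2},\,1,\,\Delta^{-1/2},\,\Delta^{-1/2},\,\Delta^{-1}\bigr),\\
\bS:=\Bigl(\log y-\digamma(\nu),\ \frac{y-\nu}s,\ \frac z\tau,\ \frac{H_2(z)}\tau,\ S_p,\ S_q,\ S_r\Bigr)^\top .
\end{gather*}
Then $\EE_*(\bS\,|\,x)=\bzero$. Under $\EE_*$, the variables $x+y-2\nu$ and $y-x$ are centred and uncorrelated, with variance $2\nu$. The orthogonality of the $H_k$ therefore gives
\begin{equation}\label{info}
\bI:=\EE_*\bS\bS^\top=\diag\left(\begin{bmatrix}\digamma'(\nu)&1/s\\1/s&\nu/s^2\end{bmatrix},\ \frac1{\tau^2},\ \frac2{\tau^2},\ 2\nu+6,\ 2\nu,\ \nu+\frac32\right),
\end{equation}
which is positive definite.

In the next theorem $\omega_n'-\omega_n$ need not tend to zero, because the last three entries of $\bG_n$ may stay bounded. We will use this for the impossibility results.

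\begin{Thm}\label{LAN}
Let $\Delta_n\to\infty$. Let $\omega_n,\omega_n'$ lie in a compact subset of $\Xi$, with $\omega_n\to\omega$ and $\bh_n:=\bG_n(\omega_n'-\omega_n)\to\bh\in\RR^7$. Then, under $\PP^n_{\omega_n}$,
\[
\log\frac{\dd\PP^n_{\omega_n'}}{\dd\PP^n_{\omega_n}}=\bh^\top\bzeta_n-\frac12\bh^\top\bI\bh+o_{\PP}(1),\qquad
\bzeta_n:=\frac1{\sqrt n}\sum_{i=1}^n\bigl(\bS_i-\EE(\bS_i\,|\,\cF_{i-1})\bigr)\distr\cN_7(\bzero,\bI).
\]
In particular, the two sequences of laws are mutually contiguous.
\end{Thm}

\noindent{\bf Proof.}
Define $V_i,Z_i$ by $\omega_n$. Since $\Xi$ is convex, the points $\omega_{n,t}:=\omega_n+t(\omega_n'-\omega_n)$, $t\in[0,1]$, lie in a compact subset of $\Xi$. Under $\omega_{n,t}$, the density of $(V_i,Z_i)$ given $V_{i-1}=x$ is
\[
g_t(x,y,z)=\lambda_1\lambda_2\,\pi_{\nu_{n,t}}(\lambda_1y)\,f_{\omega_{n,t}}(\lambda_1x,\lambda_1y,\lambda_2z-\lambda_3),
\]
where $\lambda_1=s_n/s_{n,t}$, $\lambda_2=\tau_n/\tau_{n,t}$ and $\lambda_3=\sqrt\Delta(\mu_{n,t}-\mu_n)/\tau_{n,t}$. Uniformly in $t$, we have $(\lambda_1,\lambda_2,\lambda_3)\to(1,1,0)$ and $(\nu_{n,t},s_{n,t},\tau_{n,t})\to(\nu,s,\tau)$. By the chain rule, $\sqrt n\,\partial_t\log g_t$ is the scalar product of $\bh_n$ with
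\[
\Bigl(\log y-\digamma(\nu)+\frac{\partial_\nu f}f,\ \ \frac{y-\nu-\cE f/f}s,\ \ -\frac{\partial_zf}{\tau f},\ \ -\frac{1+z\,\partial_zf/f}\tau,\ \ \frac{\partial_pf}f,\ \ \frac{\partial_qf}f,\ \ \frac{\partial_rf}f\Bigr),
\]
evaluated at the parameter $\omega_{n,t}$ and the point $(\lambda_1x,\lambda_1y,\lambda_2z-\lambda_3)$.

Let $\|\cdot\|_2$ be the norm of $L^2(\dd y\,\dd z)$. Dilations and translations act continuously on this space. The vector $\bS$ is affine in $x$ and depends on $\omega$ only through $(\nu,s,\tau)$. Lemma \ref{density} therefore yields
\[
\bigl\|\sqrt n\,\partial_t\sqrt{g_t}-\tfrac12\bh^\top\bS\sqrt{\pi_\nu\varphi}\bigr\|_2^2
+\bigl\|\bh^\top\bS\,(\sqrt{g_0}-\sqrt{\pi_\nu\varphi})\bigr\|_2^2\leq o(1)\,\ee^{x/2},
\]
uniformly in $t$ and $x$. Put $F:=\bh^\top\bS$ and $\eta_i:=\sqrt{g_1/g_0}\,(V_{i-1},V_i,Z_i)-1$. Integrating in $t$ and using $\EE\ee^{V_i/2}\leq C$, we get
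\begin{equation}\label{qmd}
\sum_{i=1}^n\EE\Bigl(\eta_i-\frac{F_i}{2\sqrt n}\Bigr)^2\to0 .
\end{equation}

The rest is Le Cam's argument in its martingale form (cf.\ Swensen \cite{Swe}). By \eqref{qmd} and Lemma \ref{averages}(i), $\max_i|\eta_i|\stoch0$, and both $\sum\eta_i^2$ and $\sum\EE(\eta_i^2\,|\,\cF_{i-1})$ tend to $\bh^\top\bI\bh/4$ in probability. Also by \eqref{qmd},
\[
2\sum_{i=1}^n\bigl(\eta_i-\EE(\eta_i\,|\,\cF_{i-1})\bigr)=\bh^\top\bzeta_n+o_{\PP}(1).
\]
As $g_0$ and $g_1$ are positive probability densities, $2\EE(\eta_i\,|\,\cF_{i-1})=-\EE(\eta_i^2\,|\,\cF_{i-1})$. The log-likelihood ratio is
\[
2\sum_{i=1}^n\log(1+\eta_i)=2\sum_{i=1}^n\eta_i-(1+o_{\PP}(1))\sum_{i=1}^n\eta_i^2,
\]
and the expansion follows. Lemma \ref{averages}(ii) gives the limit of $\bzeta_n$, and Le Cam's first lemma gives contiguity.
\proofend

\section{Efficient estimation based on sparse observations}

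We begin with the CLSE. For step $\Delta$, the construction of \cite{BPS} regresses $Y_{i\Delta}$ and $D_i$ on $Y_{(i-1)\Delta}$ by least squares. It then equates the slopes $\widehat d_1,\widehat d_2$ and the intercepts $\widehat c_1,\widehat c_2$ with
\[
d_1=\ee^{-b\Delta},\qquad d_2=-\frac\beta b(1-d_1),\qquad c_1=\frac ab(1-d_1),\qquad c_2=\mu\Delta-\frac ab\,d_2 .
\]
In particular, $\widehat b_n^{\mathrm{CLSE}}=-\Delta^{-1}\log\widehat d_1$. We give the CLSE a fixed value unless $\widehat c_1>0$ and $0<\widehat d_1<1$.

\begin{Pro}\label{CLSE}
Let $\Delta_n\to\infty$. If $\sqrt n\,\ee^{-b\Delta_n}\to\infty$, then the CLSE is consistent at $\vartheta$, and
\[
\sqrt n\,\Delta_n\ee^{-b\Delta_n}\bigl(\widehat b_n^{\mathrm{CLSE}}-b\bigr)\distr\cN(0,1).
\]
If $\Delta_n\neq o(\log n)$, then no function of $(Y_{i\Delta})_{i\leq n}$ alone estimates $b$ consistently on $\Theta$. Hence the CLSE is consistent on $\Theta$ if and only if $\Delta_n=o(\log n)$.
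\end{Pro}

\noindent{\bf Proof.}
The coefficients of the regressions of $V_i$ and $Z_i$ on $V_{i-1}$ are smooth functions of sample moments. At the stationary moments these functions return the true coefficients. By Lemma \ref{averages}(i), $\widehat c_1$ and $\widehat d_1$ have errors $O_{\PP}(n^{-1/2})$, while $\widehat c_2$ and $\widehat d_2$ have errors $O_{\PP}(\sqrt{\Delta/n})$. The linearization of $\widehat d_1$ at the moments of $\EE_*$ is the average of $(x-\nu)(y-\nu)/\nu$. So $\sqrt n(\widehat d_1-d_1)\distr\cN(0,1)$ by Lemma \ref{averages}(ii). If $\sqrt n\,d_1\to\infty$, then $\widehat d_1/d_1\stoch1$ and $\Delta=O(\log n)$, and the first assertion follows.

By \eqref{mixing}, the law of $(V_1,\dots,V_n)$ is within $Cn\ee^{-b\Delta}$ of $\pi_\nu^{\otimes n}$ in total variation. Suppose that $\Delta_n\geq\vare\log n$ along a subsequence. Take two parameters with the same $(\nu,s)$ and with different values of $b$, both larger than $1/\vare$. Along the subsequence, the distance between the two laws of $(Y_{i\Delta})_{i\leq n}$ tends to zero. No estimator based on these data is consistent at both.
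\proofend

We next estimate $\omega$. Bars denote averages over $i=1,\dots,n$, where $n\geq2$. For $(\nu,s)$ we use the stationary density as a likelihood, as in Kessler \cite{Kes}. Define
\[
\log\widehat\nu-\digamma(\widehat\nu)=\log\overline Y-\overline{\log Y},\qquad
\widehat s:=\frac{\overline Y}{\widehat\nu},\qquad
\widehat\mu:=\frac{\overline D}\Delta,\qquad
\widehat\tau^{\,2}:=\frac1{n\Delta}\sum_{i=1}^n(D_i-\overline D)^2 .
\]
The first equation almost surely has a unique solution, since $\log-\digamma$ is a diffeomorphism of $(0,\infty)$. Let $\overline S_p,\overline S_q,\overline S_r$ be the averages of $S_p,S_q,S_r$ over the points $(V_{i-1},V_i,Z_i)$, with $(\nu,s,\mu,\tau)$ replaced everywhere by these estimates. Put
\[
\widehat p:=\frac{\overline S_p}{2\widehat\nu+6},\qquad
\widehat q:=\frac{\overline S_q}{2\widehat\nu},\qquad
\widehat r:=\frac{\overline S_r-12\widehat p^{\,2}-2\widehat\nu(\widehat p^{\,2}+\widehat q^{\,2})}{\widehat\nu+3/2},
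\]
and
\[
\widehat\omega_n=(\widehat\nu,\widehat s,\widehat\mu,\widehat\tau,\widehat P,\widehat Q,\widehat R)
:=\bigl(\widehat\nu,\widehat s,\widehat\mu,\widehat\tau,\sqrt\Delta\,\widehat p,\sqrt\Delta\,\widehat q,\Delta\,\widehat r\,\bigr).
\]
Let $\omega+\cB_\Delta(\omega)$ be the result of the same calculation when every sample average is replaced by its stationary expectation under $\omega$.

\begin{Lem}\label{bias}
On compact subsets of $\Xi$, the function $\cB_\Delta$ and its first derivatives are $O(1/\Delta)$. Its first three coordinates vanish, and the derivative of its fourth coordinate with respect to $R$ is $O(\ee^{-c\Delta})$.
\end{Lem}

\noindent{\bf Proof.}
Let $V_0$ have density $\pi_\nu$, and let $k_j$ be the cumulants of $Z':=\sqrt\Delta\,Z_1$. From \eqref{repr} and $\Cov(U_t,U_{t'})=\nu\ee^{-|t-t'|}$ we get
\begin{equation}\label{k2}
k_1=0,\qquad k_2=\Delta+2\nu(Q^2-P^2)(1-\ee^{-T}).
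\end{equation}
So the first four coordinates of $\omega+\cB_\Delta(\omega)$ are $\nu,s,\mu$ and $\tau\sqrt{k_2/\Delta}$. This proves the claims about them.

Now let $\gamma,\psi,G$ be as in Proposition \ref{transform}, with $(P,R)$ in place of $(p,r)$. Integrate \eqref{M}, taken at $\sqrt\Delta\,u$, and use \eqref{Kbound}. For $(u,t_0,t_1)$ in a fixed neighbourhood of zero in $\CC^3$, this gives
\begin{align*}
\log\EE\ee^{uZ'+t_0V_0+t_1V_1}={}&\Delta G+\nu\log\gamma-\nu\log(1-\psi+Qu-t_0)\\
&-\nu\log(1-\psi-Qu-t_1)+O(\ee^{-c\Delta}).
\end{align*}
The remainder is analytic in $(u,t_0,t_1)$, and its first derivatives in $\omega$ obey the same bound. We have $\psi=Pu+RG$ and $G=u^2/2+2PuG+RG^2$. Hence
\[
G=\tfrac12u^2+Pu^3+\bigl(2P^2+\tfrac14R\bigr)u^4+O(u^5).
\]
By Cauchy's estimates, with error bounds that also hold for the first derivatives in $\omega$,
\begin{equation}\label{cumulants}
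\begin{gathered}
k_3=6P\Delta+O(1),\qquad k_4=(48P^2+6R)\Delta+O(1),\\
\Cov(Z',V_0+V_1)=2\nu P+O(\ee^{-c\Delta}),\qquad\Cov(Z',V_1-V_0)=2\nu Q+O(\ee^{-c\Delta}),\\
\Cov(Z'^2,V_0+V_1)=2\nu R+4\nu(P^2+Q^2)+O(\ee^{-c\Delta}).
\end{gathered}
\end{equation}
The stationary counterparts of $\overline S_p$, $\overline S_q$ and $\overline S_r$ are
\[
\frac{k_3}{k_2^{3/2}}+\frac{\Cov(Z',V_0+V_1)}{k_2^{1/2}},\qquad
\frac{\Cov(Z',V_1-V_0)}{k_2^{1/2}},\qquad
\frac{k_4}{4k_2^2}+\frac{\Cov(Z'^2,V_0+V_1)}{2k_2}.
\]
Multiplied by $\sqrt\Delta$, $\sqrt\Delta$ and $\Delta$, respectively, they equal
\[
(2\nu+6)P,\qquad2\nu Q,\qquad(\nu+\tfrac32)R+12P^2+2\nu(P^2+Q^2),
\]
up to errors that are $O(1/\Delta)$ together with their first derivatives. The definitions of $\widehat p,\widehat q,\widehat r$ now give the result.
\proofend

The relation mentioned in the Introduction can be read from \eqref{cumulants}: the leading terms of $k_3$ and of $\Cov(Z',V_0+V_1)$ both measure $P$ only.

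The bias matters when $\Delta_n$ grows slowly. Let $\widetilde\omega_n$ be the solution $\omega'\in\Xi$ of
\[
\omega'+\cB_\Delta(\omega')=\widehat\omega_n,\qquad\|\omega'-\widehat\omega_n\|\leq\Delta^{-1/2},
\]
if there is exactly one. Otherwise let it be a prescribed element of $\Xi$.

\begin{Thm}\label{omega}
Let $\Delta_n\to\infty$ and $\omega_n\to\omega\in\Xi$. Under $\PP^n_{\omega_n}$,
\begin{equation}\label{hat}
\bG_n\bigl(\widehat\omega_n-\omega_n-\cB_{\Delta_n}(\omega_n)\bigr)\distr\cN_7(\bzero,\bI^{-1}).
\end{equation}
If also $\Delta_n=o(\sqrt n)$, then $\bG_n(\widetilde\omega_n-\omega_n)\distr\cN_7(\bzero,\bI^{-1})$.
\end{Thm}

\noindent{\bf Proof.}
The vector
\[
\bigl(\widehat\nu,\ \widehat s/s_n,\ \sqrt\Delta(\widehat\mu-\mu_n)/\tau_n,\ \widehat\tau/\tau_n,\ \widehat p,\ \widehat q,\ \widehat r\,\bigr)
\]
is a function of finitely many averages $\frac1n\sum F_i$ of the kind treated in Lemma \ref{averages}. This function does not depend on $n$, and it is smooth near the values $\EE_*F$. Its value at the $m_n(F)$ corresponds to $\omega_n+\cB_\Delta(\omega_n)$. By Lemma \ref{averages}(i), we may replace it by its linearization at the values $\EE_*F$ when computing the left side of \eqref{hat}, with error $o_{\PP}(1)$.

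The first four coordinates are the maximum likelihood estimators of the gamma and normal families. After the scaling by $s_n$ and $\tau_n$ is undone, their linearizations are averages of the first four coordinates of $\bI^{-1}\bS$.

For the other three, the substitution of $(\widehat\nu,\widehat s,\widehat\mu,\widehat\tau)$ has no first order effect. Indeed, for $S\in\{S_p,S_q,S_r\}$, each of $S$, $\partial_\nu S$, $\cE S$, $\partial_zS$ and $z\partial_zS$ has mean zero under $\EE_*$. The terms $\widehat p^{\,2}$ and $\widehat q^{\,2}$ have no first order effect either, since $\widehat p$ and $\widehat q$ vanish at the values $\EE_*F$. So the left side of \eqref{hat} is
\[
\frac1{\sqrt n}\sum_{i=1}^n\bI^{-1}\bigl(\bS_i-m_n(\bS)\bigr)+o_{\PP}(1),
\]
and Lemma \ref{averages}(ii) proves \eqref{hat}.

Let $\Delta=o(\sqrt n)$. Then $\widehat\omega_n\stoch\omega$. By Lemma \ref{bias}, with probability tending to one, $\omega'\mapsto\widehat\omega_n-\cB_\Delta(\omega')$ is a contraction of the closed ball of radius $\Delta^{-1/2}$ around $\widehat\omega_n$. On this event
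\[
\widetilde\omega_n-\omega_n=\bigl(\widehat\omega_n-\omega_n-\cB_\Delta(\omega_n)\bigr)-E_n,\qquad E_n:=\cB_\Delta(\widetilde\omega_n)-\cB_\Delta(\omega_n).
\]
Since $\|E_n\|\leq C\|\widetilde\omega_n-\omega_n\|/\Delta$ with probability tending to one, we get $\widetilde\omega_n-\omega_n=O_{\PP}(\Delta/\sqrt n)$ and $E_n=O_{\PP}(n^{-1/2})$. Hence the last three coordinates of $\bG_nE_n$ are $o_{\PP}(1)$, and the first three vanish. It also follows that the first six coordinates of $\widetilde\omega_n-\omega_n$ are $O_{\PP}(\sqrt{\Delta/n})$. By Lemma \ref{bias}, the fourth coordinate of $E_n$ is then
\[
O_{\PP}\bigl(\Delta^{-1}\sqrt{\Delta/n}+\ee^{-c\Delta}\Delta/\sqrt n\bigr)=o_{\PP}(n^{-1/2}).
\]
Thus $\bG_nE_n\stoch\bzero$.
\proofend

We return to the original parameters. Let $\widetilde\bv_n=(\widetilde a_n,\widetilde b_n,\widetilde\alpha_n,\widetilde\beta_n)^\top$ be obtained by substituting $\widetilde\omega_n$ into \eqref{inv1}. Like the CLSE, it does not use $\sigma_1$, $\sigma_2$ or $\varrho$.

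\begin{Thm}\label{unknown}
Let $\Delta_n\to\infty$ and $\Delta_n=o(\sqrt n)$. Then $\widetilde\bv_n$ is efficient in the model $\Theta$ at every $\vartheta\in\Theta$, with rate $\sqrt n/\Delta_n$ and covariance
\[
\bSigma=\frac{\nu^2b^2}{\nu+3/2}
\begin{bmatrix}a\\b\\a\beta/b\\\beta\end{bmatrix}
\begin{bmatrix}a\\b\\a\beta/b\\\beta\end{bmatrix}^\top .
\]
\end{Thm}

\noindent{\bf Proof.}
We have $\bG_n^{-1}\to\bzero$ and $(\sqrt n/\Delta)\bG_n^{-1}\to\diag(0,\dots,0,1)$. By \eqref{inv1},
\[
\partial_R\bv=-\nu b\,(a,b,a\beta/b,\beta)^\top,
\]
and by \eqref{info} the last diagonal entry of $\bI^{-1}$ is $1/(\nu+3/2)$. Condition (a) of Definition \ref{eff} follows from Theorem \ref{omega} and the delta method.

For (b), consider the parameters $\omega+\bG_n^{-1}\bh$, which tend to $\omega$. They satisfy
\[
\frac{\sqrt n}\Delta\bigl(\bv(\omega+\bG_n^{-1}\bh)-\bv(\omega)\bigr)\to h_7\,\partial_R\bv .
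\]
By Theorem \ref{LAN}, Theorem \ref{HLC} applies to them, and it gives (b).
\proofend

\begin{Rem}
If in addition $\Delta_n/n^{1/4}\to\infty$, then $\cB_\Delta=o(\Delta/\sqrt n)$, and Theorem \ref{unknown} also holds with $\widehat\omega_n$ in place of $\widetilde\omega_n$. At the other end, $\Delta_n$ may grow arbitrarily slowly. By a diagonal argument, the normal approximations in Proposition \ref{CLSE} and Theorem \ref{unknown} therefore also hold if we first let $n\to\infty$ at a fixed step, as in \cite{BPS}, and then let $\Delta\to\infty$. The ratio of the two approximating variances for $b$, which is the efficiency of the CLSE, is
\[
\frac{\nu^2}{\nu+3/2}\,(b\Delta)^4\,\ee^{-2b\Delta}.
\]
We do not claim that $\widetilde\bv_n$ is exactly efficient at a fixed step.
\proofend
\end{Rem}

Now suppose, as in \cite{BPS}, that $\sigma_1,\sigma_2,\varrho$ are known. Then $(\nu,s,\mu,\tau)$ determines the drift up to the sign of $\kappa$:
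\begin{equation}\label{inv3}
\begin{gathered}
a=\frac{\nu\sigma_1^2}2,\qquad b=\frac{\sigma_1^2}{2s},\qquad
\kappa^2=\frac{b^2}{\sigma_1^2}\Bigl(\frac{\tau^2}{\nu s}-\sigma_2^2(1-\varrho^2)\Bigr),\\
\beta=\kappa+\frac{b\varrho\sigma_2}{\sigma_1},\qquad\alpha=\mu+\nu s\beta .
\end{gathered}
\end{equation}
The \emph{mirror image} $\vartheta^*$ of $\vartheta$ is obtained by replacing $(\alpha,\beta)$ with $(\alpha-2a\kappa/b,\ \beta-2\kappa)$. This changes the sign of $P$ and leaves the other coordinates of $\omega$ unchanged.

Put $\delta:=(1-\ee^{-T})/T$. By \eqref{k2} and \eqref{inv2},
\begin{equation}\label{tau}
\tau^2k_2/\Delta=(1-\delta)\tau^2+\delta\sigma_2^2\nu s .
\end{equation}
Let $\widehat\delta$ be the value of $\delta$ at $T=\sigma_1^2\Delta/(2\widehat s)$, and put $\check\tau^2:=(\widehat\tau^{\,2}-\widehat\delta\sigma_2^2\widehat\nu\widehat s)/(1-\widehat\delta)$. Define $\check\bv_n=(\check a_n,\check b_n,\check\alpha_n,\check\beta_n)^\top$ by substituting $(\widehat\nu,\widehat s,\widehat\mu,\check\tau^2)$ into \eqref{inv3}. Here a negative value of $\kappa^2$ is replaced by zero, and $\kappa$ is given the sign of $-\widehat P$.

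\begin{Thm}\label{known}
Let $\Theta_0\subset\Theta$ be obtained by fixing $\sigma_1,\sigma_2,\varrho$. Let $\vartheta\in\Theta_0$ have $\kappa\neq0$, and let $\Delta_n\to\infty$.

{\rm(i)} If $\Delta_n=o(n)$, then $\check\bv_n$ is efficient at $\vartheta$ in the model $\Theta_0$, with rate $\sqrt n$ and covariance $\bA\bI_0^{-1}\bA^\top$. Here $\bA$ is the Jacobian of $(a,b,\alpha,\beta)$ with respect to $(\nu,s,\tau)$ in \eqref{inv3}, and $\bI_0$ is the submatrix of \eqref{info} for these three coordinates.

{\rm(ii)} If $n/\Delta_n\to\lambda\in[0,\infty)$ and $0<\vare<|\kappa|$, then all estimators $\beta_n^\circ$ satisfy
\[
\liminf_{n\to\infty}\ \max_{\vartheta'\in\{\vartheta,\vartheta^*\}}\PP^n_{\vartheta'}\bigl(|\beta_n^\circ-\beta(\vartheta')|>\vare\bigr)\geq\Phi\bigl(-|P|\sqrt{(2\nu+6)\lambda}\bigr).
\]
For $\beta_n^\circ=\check\beta_n$ both probabilities converge to the right side.
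\end{Thm}

\noindent{\bf Proof.}
Let $\Theta_0\ni\vartheta_n\to\vartheta$. As a function of $s$, both $\delta$ and its derivative are $O(1/\Delta)$. So, by \eqref{tau} and \eqref{hat},
\begin{equation}\label{four}
\sqrt n\,\bigl(\widehat\nu-\nu_n,\ \widehat s-s_n,\ \check\tau-\tau_n\bigr)\distr\cN_3(\bzero,\bI_0^{-1}),\qquad\sqrt n\,(\widehat\mu-\mu_n)\stoch0,
\end{equation}
for every sequence $\Delta_n\to\infty$.

(i) By \eqref{hat} and Lemma \ref{bias}, $\widehat P\stoch P\neq0$. So the sign is chosen correctly with probability tending to one, and condition (a) follows from \eqref{four} and the delta method.

Near $\vartheta$, the model $\Theta_0$ is smoothly parametrized by $(\nu,s,\mu,\tau)$. Perturb these coordinates by $n^{-1/2}(h_1,h_2,0,h_4)$. Then $P,Q,R$ change by $O(n^{-1/2})$, so Theorem \ref{LAN} applies with $\bh=(h_1,h_2,0,h_4,0,0,0)^\top$. Theorem \ref{HLC} gives (b).

(ii) Apply Theorem \ref{LAN} to the constant sequences $\vartheta$ and $\vartheta^*$. Here $h_5=-2P\sqrt\lambda$, and the other coordinates of $\bh$ vanish. The log-likelihood ratio converges in law to $\cN(-\varsigma^2/2,\varsigma^2)$, where $\varsigma:=2|P|\sqrt{(2\nu+6)\lambda}$. The two values of $\beta$ differ by more than $2\vare$. Hence the sum of the two error probabilities is at least
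\[
\EE_\vartheta\bigl(1\wedge\dd\PP^n_{\vartheta^*}/\dd\PP^n_\vartheta\bigr)\to2\Phi(-\varsigma/2),
\]
which is the lower bound.

By \eqref{hat}, $\sqrt{n/\Delta}\,\widehat P\distr\cN(P\sqrt\lambda,\,1/(2\nu+6))$ under $\vartheta$. So the sign is wrong with probability tending to $\Phi(-\varsigma/2)$. By \eqref{four}, $\check\beta_n$ equals $\beta+o_{\PP}(1)$ when the sign is right, and $\beta-2\kappa+o_{\PP}(1)$ when it is wrong. The same argument applies to $\vartheta^*$.
\proofend

\begin{Rem}
The assumption $\kappa\neq0$ in (i) cannot be dropped. Let $\Delta=o(n)$, and approach a point with $\kappa=0$ along parameters with $\kappa_n=\sqrt{\Delta/n}$. By Theorem \ref{LAN}, their laws are contiguous to those of their mirror images. So no estimator of $\beta$ has a rate faster than $\sqrt{n/\Delta}$ uniformly near such a point.
\proofend
\end{Rem}

Finally, we determine the threshold for consistency when any subset of the volatility parameters is known.

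\begin{Thm}\label{thresholds}
Let $\Delta_n\to\infty$. Let $\Theta_0\subset\Theta$ be obtained by fixing the values of none, some or all of $\sigma_1,\sigma_2,\varrho$. An estimator of $(a,b,\alpha,\beta)$ that is consistent at every point of $\Theta_0$ exists if and only if

{\rm(i)} $\Delta_n=o(n)$, in case $\sigma_1$ is fixed or $\varrho$ is fixed at a non-zero value;

{\rm(ii)} $\Delta_n=o(\sqrt n)$, in all other cases.
\end{Thm}

\noindent{\bf Proof.}
Sufficiency in (ii) follows from Theorem \ref{unknown}. If $\Delta=o(n)$, the first six coordinates of $\widehat\omega_n$ are consistent, by \eqref{hat} and Lemma \ref{bias}. In case (i) they yield a consistent estimator of $R$, because by \eqref{inv2}
\[
R=\frac{2s}{\nu\sigma_1^2},\qquad\text{and}\qquad R=2P^2+2Q^2\,\frac{1-\varrho^2}{\varrho^2}\quad\text{if }\varrho\neq0 .
\]
Then \eqref{inv1} gives a consistent estimator of the drift.

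For necessity, it suffices to find two points of $\Theta_0$ with different drifts whose laws are contiguous along a subsequence. If $\Delta_n\neq o(n)$, then $n/\Delta_n$ has a finite limit along a subsequence. Theorem \ref{LAN} then applies to any $\vartheta\in\Theta_0$ with $\kappa\neq0$ and its mirror image, which also lies in $\Theta_0$.

In case (ii), $\Theta_0$ contains a point with $\beta=\varrho=0$, that is, with $P=Q=0$. Replace its coordinate $R$ by $2R$. By \eqref{inv1} and \eqref{inv2}, this halves $b$ and preserves $\sigma_2$ and $\varrho$, so the new point lies in $\Theta_0$. If $\Delta_n\neq o(\sqrt n)$, then $\sqrt n/\Delta_n$ has a finite limit along a subsequence, and Theorem \ref{LAN} applies to these two points.
\proofend

\begin{Rem}
When no volatility parameter is known, $R$ can be varied on its own near every point of $\Theta$. The condition $\Delta_n=o(\sqrt n)$ is then necessary for consistency on any non-empty open set. The situation is different when only $\sigma_2$ is known, as under the usual normalization $\sigma_2=1$. If $P^2\neq Q^2$, that is, if $\beta\notin\{0,\,2b\varrho\sigma_2/\sigma_1\}$, then \eqref{inv2} gives
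\[
R=\frac{2\tau^2(Q^2-P^2)}{\sigma_2^2\nu s-\tau^2}.
\]
So in that model $\Delta_n=o(n)$ suffices away from two hypersurfaces.
\proofend
\end{Rem}

\begin{thebibliography}{99}

\bibitem{BPS}
\textsc{Barczy, M.}, \textsc{Pap, G.} and \textsc{T.~Szab\'o, T.} (2014).
Parameter estimation for the subcritical Heston model based on discrete time observations.
arXiv:1403.0527.

\bibitem{BKT}
\textsc{Ben Alaya, M.}, \textsc{Kebaier, A.} and \textsc{Tran, N. K.} (2020).
Local asymptotic properties for Cox--Ingersoll--Ross process with discrete observations.
\textit{Scandinavian Journal of Statistics} \textbf{47(4)} 1401--1464.

\bibitem{BenPap}
\textsc{Benke, J. M.} and \textsc{Pap, G.} (2015).
Local asymptotic quadraticity of statistical experiments connected with a Heston model.
arXiv:1501.03664.

\bibitem{BroKay}
\textsc{Broadie, M.} and \textsc{Kaya, \"O.} (2006).
Exact simulation of stochastic volatility and other affine jump diffusion processes.
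\textit{Operations Research} \textbf{54(2)} 217--231.

\bibitem{Duv}
\textsc{Duval, C.} (2014).
When is it no longer possible to estimate a compound Poisson process?
\textit{Electronic Journal of Statistics} \textbf{8} 274--301.

\bibitem{DuvHof}
\textsc{Duval, C.} and \textsc{Hoffmann, M.} (2011).
Statistical inference across time scales.
\textit{Electronic Journal of Statistics} \textbf{5} 2004--2030.

\bibitem{Gla}
\textsc{Glaeser, G.} (1963).
Racine carr\'ee d'une fonction diff\'erentiable.
\textit{Annales de l'Institut Fourier} \textbf{13(2)} 203--210.

\bibitem{Hes}
\textsc{Heston, S.} (1993).
A closed-form solution for options with stochastic volatility with applications to bond and currency options.
\textit{The Review of Financial Studies} \textbf{6} 327--343.

\bibitem{Kes}
\textsc{Kessler, M.} (2000).
Simple and explicit estimating functions for a discretely observed diffusion process.
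\textit{Scandinavian Journal of Statistics} \textbf{27(1)} 65--82.

\bibitem{McC}
\textsc{McCrickerd, R.} (2026).
Fast-excursion limit of the Heston model.
arXiv:2606.06737.

\bibitem{Mec}
\textsc{Mechkov, S.} (2015).
Fast-reversion limit of the Heston model.
SSRN preprint.

\bibitem{Nin}
\textsc{Ning, B.} (2026).
Local asymptotic normality for Cox--Ingersoll--Ross drift parameters under high-frequency sampling and the strict Feller condition.
arXiv:2611.19479.

\bibitem{OveRyd}
\textsc{Overbeck, L.} and \textsc{Ryd\'en, T.} (1997).
Estimation in the Cox--Ingersoll--Ross model.
\textit{Econometric Theory} \textbf{13(3)} 430--461.

\bibitem{PitYor}
\textsc{Pitman, J.} and \textsc{Yor, M.} (1982).
A decomposition of Bessel bridges.
\textit{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete} \textbf{59} 425--457.

\bibitem{Swe}
\textsc{Swensen, A. R.} (1985).
The asymptotic distribution of the likelihood ratio for autoregressive time series with a regression trend.
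\textit{Journal of Multivariate Analysis} \textbf{16(1)} 54--70.

\bibitem{VW}
\textsc{van der Vaart, A. W.} and \textsc{Wellner, J. A.} (1996).
\textit{Weak Convergence and Empirical Processes}.
Springer, New York.

\end{thebibliography}
\end{document}
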